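# The Weighted Nuclear Norm Proximal Problem and Its Reduction to Quadratic Programming by Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted nuclear norm proximal (WNNP) problem is the basic step in weighted nuclear norm minimization. It is nonconvex in general, yet Gu et al. (2017) showed that, for a real matrix and non-negative weights in any order, it reduces to a convex quadratic program in the singular values. Their proof cites von Neumann's trace inequality, which contains the whole difficulty. In this paper we give a short, self-contained proof that uses no trace inequality. We take a singular value decomposition of the sum of the data matrix and a minimizer. In these coordinates the two matrices have opposite off-diagonal entries, and a change of signs would improve the minimizer unless those entries were zero. The argument identifies all global minimizers, with no separate treatment of repeated or zero singular values. The trace inequality for real matrices and its equality case follow as a by-product.

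**Keywords** Low rank analysis · Weighted nuclear norm · Singular value decomposition · Trace inequality

## 1 Introduction

Many problems in computer vision and statistics ask for a low rank matrix close to an observed matrix $Y\in\mathbb R^{m\times n}$. By transposition one may assume $m\ge n$. A common approach penalizes the singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ of the estimate $X$. When the penalty is a positive multiple of their sum, the proximal problem is convex and is solved by soft-thresholding (Cai et al. 2010).

A single threshold removes as much from the leading components of the data as from the minor ones that survive it. Gu et al. (2017) therefore studied the weighted nuclear norm

$$\|X\|_{w,*}=\sum_{i=1}^n w_i\sigma_i(X),\qquad w_i\ge 0,$$

and the weighted nuclear norm proximal (WNNP) problem

$$\min_{X\in\mathbb R^{m\times n}}\ F(X):=\|Y-X\|_F^2+\|X\|_{w,*}. \tag{1}$$

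Their main theorem reduces (1) to a quadratic program in $n$ variables. The hard step is to align the singular vectors of a minimizer with those of $Y$, and for this they cite von Neumann's trace inequality.

We obtain the alignment directly. Let $X$ be a minimizer, and choose orthonormal bases in which $X+Y$ is diagonal. Each off-diagonal entry of $X$ is then the corresponding entry of $Y$ with the wrong sign. Negating the $k$-th row and the $k$-th column of $X$ corrects all such entries in that row and column, and it changes neither the diagonal nor the penalty. Since $X$ cannot be improved, these entries were already zero.

This paper makes two contributions, both concerning proofs of known statements. First, we turn this observation into a complete proof of the theorem of Gu et al. for all real matrices and all non-negative weights. The only matrix theory it needs is the singular value decomposition (SVD). Second, we show that the same observation gives the real trace inequality and its equality case together.

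Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 states the results. Section 4 compares the proof with the shortest earlier route known to us, and Sect. 5 concludes. All proofs are in the Appendix, where Sects. 6.1 and 6.2 form the entire proof of the main theorem.

## 2 Related Work

For non-descending weights, (1) is solved by weighted soft-thresholding (Gaïffas and Lecué 2011; Chen et al. 2013). Weights in arbitrary order were treated by Xie et al. (2014) and Gu et al. (2017), both through forms of the trace inequality. Reductions for more general spectral penalties rest on the same inequality or its symmetric analogue (Drusvyatskiy and Kempton 2015; Garber 2026). Noferini and Poloni (2026) survey the related matrix nearness problems.

The standard proofs of the trace inequality fall into two groups. The variational proofs, which go back to von Neumann (1937), choose an extremal matrix and differentiate along the orthogonal groups. This shows that $X^TY$ and $XY^T$ are symmetric. A simultaneous diagonalization theorem (Eckart and Young 1939) and a rearrangement argument then finish the proof. The direct proofs estimate the trace, either by doubly stochastic matrices (Mirsky 1975) or by summation by parts and partial isometries (Grigorieff 1991). After a direct proof, the equality case needs a further argument; see, for example, Carlsson (2021).

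The closest earlier argument to ours is the treatment of the equality case by Lewis (1996), which appears for symmetric matrices in the exercises of Borwein and Lewis (2000, Sect. 1.2). The device of diagonalizing the sum $X+Y$ is already there. That argument, however, assumes the trace inequality and applies it twice. Our observation is that, in the same coordinates, a sign change makes the inequality unnecessary. We have not seen this step in earlier work.

Three other familiar ideas lie behind the proof. If $X$ is a nearest point of a set to $Y$, it is the unique nearest point to $(X+Y)/2$ (Rockafellar and Wets 1998, Chap. 6). An object uniquely determined by an invariant problem inherits the symmetries of the data, a principle used for gradients of spectral functions by Drusvyatskiy and Kempton (2015, Sect. 5). These two facts explain why the sum is the right matrix to diagonalize, although the proof invokes neither. Finally, the exchange of two diagonal entries is the usual step in proving the rearrangement inequality (Hardy et al. 1952, Chap. X).

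## 3 Weighted Nuclear Norm Minimization by Sign Changes

We first fix the notation. Let

$$K=\{x\in\mathbb R^n:\ x_1\ge\dots\ge x_n\ge0\},$$

and let $\operatorname{Diag}(x)$ be the $m\times n$ matrix with diagonal $x$ and zeros elsewhere. An SVD of $A\in\mathbb R^{m\times n}$ is a factorization $A=P\operatorname{Diag}(a)Q^T$ with $a\in K$ and orthogonal matrices $P\in O(m)$, $Q\in O(n)$. Every matrix has an SVD. The vector $a=\sigma(A)$ is unique, because the numbers $a_i^2$ are the eigenvalues of $A^TA$. Multiplying by an orthogonal matrix on either side preserves the singular values and the Frobenius norm. This applies in particular to negating or exchanging rows or columns.

### 3.1 Reduction of WNNP to Quadratic Programming

The alignment step does not involve the weights.

**Lemma 1** *Let $X,Y\in\mathbb R^{m\times n}$, $m\ge n$, and suppose that no matrix with the same singular values as $X$ is closer than $X$ to $Y$ in the Frobenius norm. If $X+Y=P\operatorname{Diag}(s)Q^T$ is any SVD, then*

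$$X=P\operatorname{Diag}(\sigma(X))Q^T\quad\text{and}\quad Y=P\operatorname{Diag}(\sigma(Y))Q^T.$$

Lemma 1 is proved in Appendix 6.1. Every minimizer of (1) satisfies its hypothesis, and this leads to the main theorem.

**Theorem 1** (Gu et al. 2017, Theorem 1) *Let $Y\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $w_1,\dots,w_n\ge0$ be in any order. The convex quadratic program*

$$\min_{z}\ f(z):=\sum_{i=1}^n\big[(\sigma_i-z_i)^2+w_iz_i\big]\quad\text{s.t.}\quad z_1\ge\dots\ge z_n\ge0 \tag{2}$$

*has a unique solution $d$. For every SVD $Y=U\Sigma V^T$, the matrix*

$$\hat X=U\operatorname{Diag}(d)V^T$$

*is a global minimizer of (1). Conversely, every global minimizer of (1) has this form for some SVD of $Y$.*

Appendix 6.2 contains the proof. For non-descending weights the theorem gives the known closed form, as verified in Appendix 6.3.

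**Corollary 1** *If, in addition, $w_1\le\dots\le w_n$, then $d_i=\max(\sigma_i-w_i/2,\,0)$ for all $i$.*

*Remark 1* In the converse part of Theorem 1, the SVD must be allowed to depend on the minimizer. For $Y=I_2$ and $w=(0,2)$ we have $d=(1,0)$, and the minimizers are all the matrices $uu^T$ with $\|u\|_2=1$. No single SVD of $Y$ diagonalizes them all. Lemma 1 selects a suitable one for each.

### 3.2 The Trace Inequality as a By-product

Lemma 1 also yields the result from which the original proof starts.

**Corollary 2** (von Neumann's trace inequality, real case) *For $A,B\in\mathbb R^{m\times n}$, $m\ge n$,*

$$\operatorname{tr}(A^TB)\le\sum_{i=1}^n\sigma_i(A)\sigma_i(B).$$

*Equality holds if and only if $A$ and $B$ have SVDs with the same orthogonal factors.*

This is derived in Appendix 6.4. It is not used in the proof of Theorem 1.

## 4 Discussions

Any proof of Theorem 1 is short once the trace inequality and its equality case are granted, so a fair comparison must include their proofs. The shortest complete earlier route known to us combines the arguments of Grigorieff (1991), Gu et al. (2017) and Lewis (1996). It has five steps.

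1. Take SVDs of $X$ and $Y$. Sum by parts to write $X=\sum_k\alpha_kA_k$ and $Y=\sum_l\beta_lB_l$, where $\alpha_k,\beta_l\ge0$ and $A_k,B_l$ are partial isometries of ranks $k$ and $l$.
2. Prove that $\operatorname{tr}(A_k^TB_l)\le\min(k,l)$.
3. Evaluate $\sum_{k,l}\alpha_k\beta_l\min(k,l)$ to obtain the trace inequality.
4. Expand the Frobenius norm and compare (1) with (2).
5. To identify all minimizers, take a third SVD, that of $X+Y$, and apply the trace inequality twice more.

The present proof keeps the SVD of $X+Y$ and the comparison of (1) with (2). It replaces everything else by the effect on a sum of squares of negating or exchanging entries. There is no decomposition into partial isometries, no double summation and no estimate of a trace. Compared with the variational route, it dispenses with both the differentiation and the simultaneous diagonalization theorem.

There is one cost. Like the variational route, our proof needs a minimizer to exist, whereas steps 1–4 exhibit one without a compactness argument. Existence is a routine use of the extreme value theorem and is proved in Appendix 6.2.

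## 5 Conclusion

We gave a direct proof that the WNNP problem, for a real matrix and non-negative weights in any order, reduces to a convex quadratic program. An SVD of the sum of the data and a minimizer is an SVD of each of them, because otherwise a sign change or an exchange would lower the objective. This one fact describes all global minimizers and also gives the real trace inequality with its equality case.

## 6 Appendix

The proofs below use only the facts about the SVD recalled in Sect. 3 and elementary analysis.

### 6.1 Proof of Lemma 1

*Proof* Replacing $X$ and $Y$ by $P^TXQ$ and $P^TYQ$ preserves the hypothesis. We may thus assume that $X+Y=\operatorname{Diag}(s)$ with $s\in K$, so that $Y_{ij}=-X_{ij}$ for $i\ne j$.

Fix $k\le m$. Negate row $k$ of $X$, and then column $k$ if there is one. This preserves the singular values. Each off-diagonal entry $X_{ij}$ in that row or column becomes $Y_{ij}$, so its contribution to $\|Y-X\|_F^2$ falls from $4X_{ij}^2$ to $0$. No other entry changes. By hypothesis the distance cannot decrease, so all these entries are zero. As $k$ is arbitrary,

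$$X=\operatorname{Diag}(x),\qquad Y=\operatorname{Diag}(y),\qquad x+y=s.$$

Negating $x_i$, or exchanging $x_i$ and $x_j$ for $i<j$, also preserves the singular values. These operations change $\|Y-X\|_F^2$ by

$$4x_iy_i\qquad\text{and}\qquad 2(x_i-x_j)(y_i-y_j),$$

respectively, so both products are non-negative. The corresponding sums

$$x_i+y_i=s_i\qquad\text{and}\qquad (x_i-x_j)+(y_i-y_j)=s_i-s_j$$

are non-negative too. Two real numbers with non-negative product and sum are both non-negative. Hence $x,y\in K$, which means that $x=\sigma(X)$ and $y=\sigma(Y)$. □

### 6.2 Proof of Theorem 1

*Proof* The function

$$(P,Q,x)\mapsto F\big(P\operatorname{Diag}(x)Q^T\big)=\|Y-P\operatorname{Diag}(x)Q^T\|_F^2+w^Tx$$

is continuous on $O(m)\times O(n)\times K$ and is at least $(\|x\|_2-\|Y\|_F)^2$. Its sublevel sets are therefore compact. Since every matrix has an SVD, $F$ has a global minimizer.

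For every SVD $Y=U\Sigma V^T$ and every $z\in K$, orthogonal invariance gives

$$F\big(U\operatorname{Diag}(z)V^T\big)=f(z). \tag{3}$$

Let $X$ be any global minimizer, and put $x=\sigma(X)$. The penalty depends only on the singular values, so Lemma 1 applies. It gives an SVD $Y=P\Sigma Q^T$ with $X=P\operatorname{Diag}(x)Q^T$. By (3), for every SVD $Y=U\Sigma V^T$ and every $z\in K$,

$$f(x)=F(X)\le F\big(U\operatorname{Diag}(z)V^T\big)=f(z). \tag{4}$$

Thus $x$ solves (2). Since $f$ is strictly convex and $K$ is convex, $x$ is the unique solution $d$, and $X$ has the stated form. For $z=d$ equality holds in (4), so $U\operatorname{Diag}(d)V^T$ is a global minimizer for every SVD of $Y$. □

### 6.3 Proof of Corollary 1

*Proof* The number $\max(\sigma_i-w_i/2,0)$ minimizes the $i$-th term of $f$ over $z_i\ge0$. For non-descending weights these numbers are non-increasing in $i$. They therefore form a point of $K$, which solves (2). □

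### 6.4 Proof of Corollary 2

*Proof* The matrices with the same singular values as $A$ form the compact set $\{PAQ^T:P\in O(m),\,Q\in O(n)\}$. For $X$ in this set,

$$2\operatorname{tr}(X^TB)=\|A\|_F^2+\|B\|_F^2-\|B-X\|_F^2,$$

so the maximizers of the trace are the nearest points to $B$. By Lemma 1, each of them shares the orthogonal factors of an SVD with $B$. Any $X$ in the set with this property has $\operatorname{tr}(X^TB)=\sum_i\sigma_i(A)\sigma_i(B)$. This number is therefore the maximum, and $A$ attains it exactly when $A$ has the same property. □
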